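# An Elementary Convergence Proof for a Newton-Type Algorithm in Search Theory

Claude

*Autonomous unpublished manuscript*

In 2013 Zhang introduced a smoothing Newton algorithm for Koopman's search problem with exponential detection probabilities, together with a theorem of global and superlinear convergence. We give a short proof of this theorem that uses only calculus and linear algebra. For positive problem data and every initialization allowed by the algorithm, the whole iteration sequence converges, its limit gives the optimal allocation, and the rate is quadratic. The proof also supplies an upper bound on the multiplier iterates that is missing from the original argument.

## 1. Introduction

Given $\mathbf a,\mathbf b\in\mathbb R^n_{++}$ and $c>0$, the problem studied here is

$$\max_{\mathbf x\in X}\ f(\mathbf x):=\sum_{i=1}^n a_i\bigl(1-\exp(-b_ix_i)\bigr),\qquad X:=\{\mathbf x\in\mathbb R^n_+ : \mathbf e^T\mathbf x=c\},\tag{1}$$

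with $\mathbf e=(1,\dots,1)^T$. It comes from Koopman's theory of search [1]. A total time $c$ is shared among $n$ boxes, box $i$ hides the target with probability $a_i$, and $f(\mathbf x)$ is the probability of detection. In response to a question in Patriksson's survey [2], Zhang [3] designed a Newton-type algorithm for (1). It applies the smoothed Fischer–Burmeister function [4, 5] to the optimality conditions, and it belongs to the family of methods developed in [6, 7]. Other approaches to problems of this kind include a Newton method for quadratic objectives [8], an interior point method [9], and Lagrangian dual methods [10]; see also [11].

The main result of [3], consisting of Theorems 5, 6, and 8 there, is that the algorithm is well defined and that its iterates are bounded and converge superlinearly to a solution. We know of no earlier proof other than the one in [3]. That proof uses the theory of semismooth functions and Clarke's generalized Jacobian [12]. It establishes nonsingularity twice, at the iterates and at an accumulation point. It then imports a bound on inverse matrices from [13] and an error bound from a proof in [14]. Its boundedness argument also has a gap, described in Remark 5.

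We prove the same result, with a quadratic rate and no additional assumption, without any of these tools. Three observations do the work.

1. Concavity gives an explicit upper bound on the multiplier after a full Newton step.
2. A single determinant formula shows that the Jacobians at the iterates are invertible and that their inverses are bounded.
3. Summing the line search inequality gives both the convergence of the whole sequence and the error bound needed for the rate.

Each device has a history. The sign of a convex or concave function after a Newton step is classical [15], and Burke and Xu [16] exploited concavity in a smoothing method. The bordered diagonal form of the Newton matrix is used in [3, 9]. The summation argument appears in the work of Eisenstat and Walker [17] on inexact Newton methods. Theorem 3 below is proved as in [3, 6], and the proof of Theorem 8 follows their outline, with the cited estimates replaced by direct ones. Our contribution is the multiplier bound and the way these ideas are combined to avoid nonsmooth analysis.

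Section 2 recalls the algorithm and shows that it is well defined. Section 3 proves convergence, and Section 4 concludes.

We write $N:=\{1,\dots,n\}$, and $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the sets of nonnegative and positive vectors. A prime denotes a derivative, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Constants in $O(\cdot)$ may depend on the data and the initialization, but not on the iteration index $k$.

## 2. Algorithm Description

The smoothed Fischer–Burmeister function is

$$\varphi(\mu,u,v):=u+v-\sqrt{\mu^2+u^2+v^2}.\tag{2}$$

We need three of its properties.

* **(P1)** $\varphi(\mu,u,v)\le\min\{u,v\}$, because the square root is at least $\max\{u,v\}$.
* **(P2)** $\varphi$ is concave and Lipschitz, being a linear function minus a norm. It is nondecreasing in $v$, because the norm is 1-Lipschitz.
* **(P3)** At points $\mathbf z\ne\mathbf 0$, $\varphi$ is smooth, $\|\varphi'(\mathbf z)\|\le1+\sqrt2$, and $\varphi(\mathbf z)=\varphi'(\mathbf z)\mathbf z$ by positive homogeneity.

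Let $g_i(t):=a_ib_i\exp(-b_it)$, so that $\partial f/\partial x_i=g_i(x_i)$. For $\mathbf y=(\mu,s,\mathbf x)\in\mathbb R^{n+2}$ and $i\in N$, put

$$v_i(\mathbf y):=s-g_i(x_i),\qquad \mathbf z_i(\mathbf y):=(\mu,x_i,v_i(\mathbf y)),\qquad \Phi_i(\mathbf y):=\varphi(\mathbf z_i(\mathbf y)).\tag{3}$$

Here $s$ is the multiplier of the constraint $\mathbf e^T\mathbf x=c$. The algorithm seeks a zero of

$$G(\mathbf y):=\bigl(\mu,\ \mathbf e^T\mathbf x-c,\ \Phi_1(\mathbf y),\dots,\Phi_n(\mathbf y)\bigr)^T.\tag{4}$$

This map is locally Lipschitz everywhere and smooth where $\mu>0$. Each $v_i$ is concave, so (P2) shows that **each $\Phi_i$ is concave**. When $\mu>0$ we have $w_i:=\|\mathbf z_i\|>\max\{|x_i|,|v_i|\}$, and hence the numbers

$$p_i:=1-\frac{x_i}{w_i},\qquad q_i:=1-\frac{v_i}{w_i},\qquad d_i:=p_i+b_ig_i(x_i)\,q_i\tag{5}$$

are positive.

**Lemma 1.** *(a) If $G(\mathbf y)=\mathbf 0$, then $\mu=0$ and $\mathbf x$ is the unique optimal solution of (1).*

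*(b) If $\mu>0$, then*

$$\det G'(\mathbf y)=-\sum_{i\in N}q_i\prod_{j\ne i}d_j<0.\tag{6}$$

*Proof.* (a) We have $\mu=0$ and $\mathbf e^T\mathbf x=c$, and (P1) gives $x_i,v_i\ge0$. Squaring $x_i+v_i=\sqrt{x_i^2+v_i^2}$ gives $x_iv_i=0$. For any other $\tilde{\mathbf x}\in X$, the strict concavity of $f$ yields

$$f(\tilde{\mathbf x})-f(\mathbf x)<\sum_{i\in N}(s-v_i)(\tilde x_i-x_i)=-\sum_{i\in N}v_i\tilde x_i\le0.$$

(b) With $D:=\operatorname{diag}(d_1,\dots,d_n)$,

$$G'(\mathbf y)=\begin{pmatrix}1&0&\mathbf 0\\0&0&\mathbf e^T\\(-\mu/w_i)_{i\in N}&\mathbf q&D\end{pmatrix}.$$

The determinant of this matrix is $-(\mathbf e^TD^{-1}\mathbf q)\det D$, which is (6). □

**Algorithm 2** (Zhang [3, Algorithm 5]).

*Step 0.* Take $\delta,\sigma\in(0,1)$ and any $\mathbf y^0=(\mu^0,s^0,\mathbf x^0)$ with $\mu^0>0$. Take $\gamma\in(0,1)$ with $\gamma\|G(\mathbf y^0)\|\le1$ and $\kappa:=1-\gamma\mu^0>0$. Put $\bar{\mathbf u}:=(\mu^0,0,\mathbf 0)$ and $k:=0$.

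*Step 1.* Compute

$$r_k:=\|G(\mathbf y^k)\|,\qquad\rho_k:=\gamma r_k\min\{1,r_k\},\tag{7}$$

and stop if $r_k=0$.

*Step 2.* Find $\Delta\mathbf y^k$ from

$$G(\mathbf y^k)+G'(\mathbf y^k)\Delta\mathbf y^k=\rho_k\bar{\mathbf u}.\tag{8}$$

*Step 3.* Let $\lambda_k$ be the first of the numbers $t=1,\delta,\delta^2,\dots$ for which

$$\|G(\mathbf y^k+t\Delta\mathbf y^k)\|\le(1-\sigma\kappa t)\,r_k.\tag{9}$$

*Step 4.* Put $\mathbf y^{k+1}:=\mathbf y^k+\lambda_k\Delta\mathbf y^k$, increase $k$ by one, and return to Step 1.

In [3] the condition on $\gamma\|G(\mathbf y^0)\|$ is strict, but equality does no harm. From now on $\mathbf y^k=(\mu^k,s^k,\mathbf x^k)$ denotes the iterates of Algorithm 2, for any choice made in Step 0.

**Theorem 3.** *Algorithm 2 is well defined and generates an infinite sequence. For all $k$,*

$$r_{k+1}<r_k,\qquad\rho_k\le1,\qquad0<\rho_k\mu^0\le\mu^k.\tag{10}$$

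*Proof.* Suppose $\mu^k>0$. Then $r_k\ge\mu^k>0$, so the algorithm does not stop and $\rho_k>0$. By Lemma 1(b), equation (8) has a unique solution. Let

$$R_k(t):=G(\mathbf y^k+t\Delta\mathbf y^k)-G(\mathbf y^k)-tG'(\mathbf y^k)\Delta\mathbf y^k.$$

By (8) and $\rho_k\le\gamma r_k$, the left side of (9) is at most $(1-\kappa t)r_k+\|R_k(t)\|$ for $t\in(0,1]$. Such a $t$ therefore satisfies (9) whenever

$$\|R_k(t)\|\le(1-\sigma)\kappa\,t\,r_k.\tag{11}$$

Since $R_k(t)=o(t)$ as $t\to0$, Step 3 terminates. The first row of (8) gives

$$\mu^{k+1}=(1-\lambda_k)\mu^k+\lambda_k\rho_k\mu^0>0,$$

so the iteration continues indefinitely. By (9), $r_k$ decreases, and hence so does $\rho_k$. Finally, $\rho_0\le1$, and $\mu^k\ge\rho_k\mu^0$ implies $\mu^{k+1}\ge\rho_k\mu^0\ge\rho_{k+1}\mu^0$. Thus (10) follows by induction. □

## 3. Convergence Analysis

We first bound the iterates and the inverse Jacobians. Convergence and its rate then follow quickly.

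**Theorem 4.** *The sequence $\{\mathbf y^k\}$ is bounded, and $s^k\le\max\{s^0,S\}$ for all $k$, where*

$$S:=\max_{i\in N}a_ib_i+\frac{n(\mu^0)^2}{2c}.$$

*Proof.* From $r_k\le r_0$ and (P1) we get

$$0<\mu^k\le r_0,\qquad\mathbf e^T\mathbf x^k\le c+r_0,\qquad x_i^k\ge-r_0,\qquad s^k\ge v_i(\mathbf y^k)\ge-r_0.$$

So only the upper bound on $s^k$ remains to be shown.

Consider the full Newton step $\hat{\mathbf y}=(\hat\mu,\hat s,\hat{\mathbf x}):=\mathbf y^k+\Delta\mathbf y^k$. By (8) and (10), $0<\hat\mu\le\mu^0$ and $\mathbf e^T\hat{\mathbf x}=c$. Choose $i$ with $\hat x_i\ge c/n$. Concavity and (8) give

$$\Phi_i(\hat{\mathbf y})\le\Phi_i(\mathbf y^k)+\Phi_i'(\mathbf y^k)\Delta\mathbf y^k=0.\tag{12}$$

With $\hat v:=v_i(\hat{\mathbf y})$, this reads $\hat x_i+\hat v\le\sqrt{\hat\mu^2+\hat x_i^2+\hat v^2}$. Hence $2\hat x_i\hat v\le\hat\mu^2$, trivially if $\hat v\le0$ and by squaring otherwise. Therefore

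$$\hat s=g_i(\hat x_i)+\hat v\le a_ib_i+\frac{\hat\mu^2}{2\hat x_i}\le S.$$

As $s^{k+1}$ lies between $s^k$ and $\hat s$, the bound follows by induction. □

*Remark 5.* In [3, proof of Theorem 6], the boundedness of $\{s^k\}$ is deduced from that of $\{\|G(\mathbf y^k)\|\}$. This deduction fails, because $G(\mu,s,\mathbf x)\to(\mu,\mathbf e^T\mathbf x-c,\mathbf x)$ as $s\to+\infty$. Taking $\mathbf x=\mathbf 0$ and a small $\mu>0$ shows that the set $\{\mathbf y:\|G(\mathbf y)\|\le M\}$ is unbounded for every $M>c$. Inequality (12) closes the gap.

**Lemma 6.** *There is a constant $C$ such that $\|G'(\mathbf y^k)^{-1}\|\le C$ for all $k$.*

*Proof.* By Theorem 4, the entries of $G'$ and the numbers $w_i$ are bounded along the iterates, while $b_ig_i(x_i)$ is bounded away from zero. By Cramer's rule and (6), it suffices to bound each $d_i$ and the sum $\sum_iq_i$ away from zero.

Since $x_i+v_i\le\sqrt2\,w_i$, we have $p_i+q_i\ge2-\sqrt2$. Also $1-t\ge(1-t^2)/2$ for every real $t$, and we apply this to $t=v_i/w_i$. These two facts give

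$$d_i\ge(2-\sqrt2)\min\{1,b_ig_i(x_i)\},\qquad\sum_{i\in N}q_i\ge\sum_{i\in N}\frac{\mu^2+x_i^2}{2w_i^2}.\tag{13}$$

Thus we need only exclude a subsequence on which $(\mu^k,\mathbf x^k)\to\mathbf 0$. On such a subsequence, (10) would force $\rho_k\to0$ and so $r_k\to0$, whereas $r_k\ge|\mathbf e^T\mathbf x^k-c|\to c>0$. □

**Theorem 7.** *The sequence $\{\mathbf y^k\}$ converges to a zero $\mathbf y^*=(0,s^*,\mathbf x^*)$ of $G$, and $\mathbf x^*$ is the unique optimal solution of (1). Moreover, $\|\mathbf y^k-\mathbf y^*\|=O(r_k)$.*

*Proof.* Since $\rho_k\mu^0\le r_k$, equation (8) and Lemma 6 give $\|\Delta\mathbf y^k\|\le2Cr_k$. By (9), $\sigma\kappa\lambda_kr_k\le r_k-r_{k+1}$. Summation yields

$$\sum_{j\ge k}\|\mathbf y^{j+1}-\mathbf y^j\|\le2C\sum_{j\ge k}\lambda_jr_j\le\frac{2C}{\sigma\kappa}\,r_k.\tag{14}$$

Hence $\{\mathbf y^k\}$ has a limit $\mathbf y^*=(\mu^*,s^*,\mathbf x^*)$, and $\|\mathbf y^k-\mathbf y^*\|=O(r_k)$.

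Suppose $r_*:=\|G(\mathbf y^*)\|>0$. Then $r_k\ge r_*$, and $\mu^*>0$ by (7) and (10), so $G$ is smooth near $\mathbf y^*$. The directions $\Delta\mathbf y^k$ are bounded. Taylor's theorem therefore gives $K>0$ and $t_0\in(0,1]$ such that $\|R_k(t)\|\le Kt^2$ for all $t\in(0,t_0]$ and all large $k$. Decrease $t_0$ so that $Kt_0\le(1-\sigma)\kappa r_*$. Then (11) holds for these $t$ and $k$, and so $\lambda_k\ge\delta t_0$ for all large $k$. This contradicts $\sum_k\lambda_kr_k<\infty$. Thus $G(\mathbf y^*)=\mathbf 0$, and Lemma 1(a) applies. □

**Theorem 8.** *For all large $k$ we have $\lambda_k=1$ and*

$$\|\mathbf y^{k+1}-\mathbf y^*\|=O\bigl(\|\mathbf y^k-\mathbf y^*\|^2\bigr).$$

*In particular, $\{\mathbf y^k\}$ converges superlinearly to $\mathbf y^*$.*

*Proof.* Put $\varepsilon_k:=\|\mathbf y^k-\mathbf y^*\|$. We claim that

$$G(\mathbf y^k)+G'(\mathbf y^k)(\mathbf y^*-\mathbf y^k)=O(\varepsilon_k^2).\tag{15}$$

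This estimate is usually drawn from strong semismoothness, but it can be checked directly. The first two components of the left side vanish, since those components of $G$ are affine. If $\mathbf z_i(\mathbf y^*)\ne\mathbf 0$, then $\Phi_i$ is smooth near $\mathbf y^*$, and its component of (15) is Taylor's theorem. If $\mathbf z_i(\mathbf y^*)=\mathbf 0$, we use (P3) to write that component as

$$\varphi'(\mathbf z_i(\mathbf y^k))\,\bigl[\mathbf z_i(\mathbf y^k)+\mathbf z_i'(\mathbf y^k)(\mathbf y^*-\mathbf y^k)\bigr].$$

The first factor is bounded, and the bracket is $O(\varepsilon_k^2)$ by Taylor's theorem for the smooth map $\mathbf z_i$. This proves (15).

Since $G$ is locally Lipschitz and $G(\mathbf y^*)=\mathbf 0$, we have $\rho_k\le\gamma r_k^2=O(\varepsilon_k^2)$. Subtracting (15) from (8) and applying Lemma 6, we obtain

$$\|\mathbf y^k+\Delta\mathbf y^k-\mathbf y^*\|=O(\varepsilon_k^2).\tag{16}$$

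The Lipschitz property and the error bound in Theorem 7 now give

$$\|G(\mathbf y^k+\Delta\mathbf y^k)\|=O(\varepsilon_k^2)=O(r_k^2).$$

As $r_k\to0$ and $\sigma\kappa<1$, the value $t=1$ satisfies (9) for all large $k$. For these $k$ we have $\mathbf y^{k+1}=\mathbf y^k+\Delta\mathbf y^k$, and (16) is the asserted estimate. □

## 4. Conclusions

Theorems 3, 4, 7, and 8 contain the convergence results of [3] and sharpen the rate from superlinear to quadratic, without assuming strict complementarity. The determinant formula (6) and the bounds (13) replace the analysis of the generalized Jacobian and the appeal to [13]. The sum (14) replaces the passage to accumulation points and the error bound from [14]. Inequality (12) supplies the missing bound on the multiplier. Since the algorithm is unchanged, we refer to [3, Section 4] for computational experiments.

## References

[1] B. O. Koopman, *Search and Screening: General Principles with Historical Applications*, Military Operations Research Society, Alexandria, Va, USA, 1999.

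[2] M. Patriksson, "A survey on the continuous nonlinear resource allocation problem," *European Journal of Operational Research*, vol. 185, pp. 1–46, 2008.

[3] L. Zhang, "A Newton-type algorithm for solving problems of search theory," *Advances in Operations Research*, vol. 2013, Article ID 513918, 7 pages, 2013.

[4] A. Fischer, "A special Newton-type optimization method," *Optimization*, vol. 24, pp. 269–284, 1992.

[5] C. Kanzow, "Some noninterior continuation methods for linear complementarity problems," *SIAM Journal on Matrix Analysis and Applications*, vol. 17, pp. 851–868, 1996.

[6] L. Qi, D. Sun, and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities," *Mathematical Programming*, vol. 87, pp. 1–35, 2000.

[7] L. Zhang, S.-Y. Wu, and T. Gao, "Improved smoothing Newton methods for $P_0$ nonlinear complementarity problems," *Applied Mathematics and Computation*, vol. 215, pp. 324–332, 2009.

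[8] R. Cominetti, W. F. Mascarenhas, and P. J. S. Silva, "A Newton's method for the continuous quadratic knapsack problem," *Mathematical Programming Computation*, vol. 6, pp. 151–169, 2014.

[9] S. E. Wright and J. J. Rohal, "Solving the continuous nonlinear resource allocation problem with an interior point method," arXiv:1305.1284, 2013.

[10] K. Hu, C. Kou, and J. Yuan, "New Lagrangian dual algorithms for solving the continuous nonlinear resource allocation problem," arXiv:2411.01899, 2024.

[11] M. Patriksson and C. Strömberg, "Algorithms for the continuous nonlinear resource allocation problem: new implementations and numerical studies," *European Journal of Operational Research*, vol. 243, pp. 703–722, 2015.

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, NY, USA, 1983.

[13] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Mathematical Programming*, vol. 58, pp. 353–367, 1993.

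[14] L. Qi, "Convergence analysis of some algorithms for solving nonsmooth equations," *Mathematics of Operations Research*, vol. 18, pp. 227–244, 1993.

[15] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, NY, USA, 1970.

[16] J. Burke and S. Xu, "A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem," *Mathematical Programming*, vol. 87, pp. 113–130, 2000.

[17] S. C. Eisenstat and H. F. Walker, "Globally convergent inexact Newton methods," *SIAM Journal on Optimization*, vol. 4, pp. 393–422, 1994.
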